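# Finite Materialization with Auxiliary Predicates: Size and Decidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Materialization answers queries under a rule-based ontology by computing a finite instance once and then querying that instance alone. For guarded tuple-generating dependencies (TGDs), it is decidable whether the semi-oblivious or the core chase delivers such an instance on a given database. However, if the ontology has auxiliary predicates that queries do not mention, chase termination is only a sufficient condition. We study the exact condition: does some finite instance give the certain answers to all conjunctive queries over a given query schema?

We show that this is undecidable for one fixed set of inclusion dependencies and one fixed query schema, and that the size of the smallest such instance has no computable bound. For simple linear TGDs, we derive that it is undecidable whether an ontology can be replaced, relative to given data and query schemas, by one whose chase terminates. It is also undecidable whether its consequences over a subschema are finitely axiomatizable by TGDs. On the positive side, consider guarded TGDs in which any two frontier variables of an existential rule share an atom over the query schema. For these, the problem is PTime-complete in data complexity, and linear size suffices whenever a finite instance exists.

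## 1 Introduction

In ontological query answering, a database $D$ is queried together with an ontology $\Sigma$, often a set of tuple-generating dependencies (TGDs). The materialization approach replaces $D$ and $\Sigma$ by a single finite instance, on which all later queries are evaluated without reasoning. The usual tool for building this instance is the chase, and so the applicability of materialization has been studied as the problem of chase termination.

For guarded TGDs and their subclasses, this study has been very successful. Termination on all databases is decidable for the semi-oblivious chase [2], and for the restricted chase with single-head guarded [9] or multi-head linear TGDs [7]. Calautti, Gottlob and Pieris [3] considered termination on a given database. They showed that a finite semi-oblivious chase has size linear in $|D|$. They also showed that finiteness is PTime-complete in data complexity for guarded TGDs, and in $\mathrm{AC}_0$ for linear TGDs. Hernich [11] proved that, for fixed guarded TGDs, the existence of a finite universal model can be decided in polynomial time. This is the same as termination of the core chase [6].

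These results leave open whether materialization is *possible*. Queries normally range over a *query schema* $\mathbf V$, while the ontology also uses *auxiliary* predicates. These may describe sources, belong to imported modules, or come from normalization. A universal model has to represent them, whereas a materialization does not. For example (after [1]), let $D=\{A(a),E(a,a)\}$ and $\mathbf V=\{E\}$, and let $\Sigma$ consist of
$$A(x)\to\exists y\,R(x,y),A(y)\qquad\qquad R(x,y)\to E(x,y).$$
There is no finite universal model, so no version of the chase terminates. Still, $\{E(a,a)\}$ gives the certain answers to every conjunctive query over $\mathbf V$. We call a finite instance with this property a *$\mathbf V$-materialization*. We ask the two questions of [3] without reference to any particular algorithm:

1. How large is the smallest $\mathbf V$-materialization, when there is one?
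2. Can we decide whether there is one?

The closest earlier answers are positive. Hernich's theorem covers guarded TGDs without auxiliary predicates. For the description logic DL-Lite$_{\mathcal R}$, question (2) is essentially the existence of universal solutions with nulls in knowledge base exchange, which Arenas, Botoeva, Calvanese and Ryzhikov placed in ExpTime [1].

On the negative side, Larroque and Manière [13] built a special class of unguarded rules with decidable query answering and undecidable termination. Jung, Lutz and Marcinkowski [12] showed that conservativity is undecidable for linear TGDs. Their problem compares two ontologies over all databases of a data schema, whereas ours concerns one ontology and one database.

**Summary of Contributions.** Both questions have a negative answer already for inclusion dependencies, a subclass of the smallest class studied in [3].

**MAIN RESULT.** *There are a fixed set $\Sigma^\star$ of inclusion dependencies and a fixed query schema $\mathbf V^\star$ of binary predicates such that:*

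1. *it is undecidable whether a given database has a $\mathbf V^\star$-materialization w.r.t. $\Sigma^\star$;*
2. *on the databases $D$ that have one, its minimum size is not bounded by any computable function of $|D|$.*

The auxiliary predicates of $\Sigma^\star$ have larger, but fixed, arity.

The difficulty is that the chase has to be mapped into a finite part of *itself*. A homomorphism can be made to check a computation by sending two linked chains along two paths, a device that we take from [12]. Here, however, the chains must themselves be folded into something finite, and if they could be folded too early, every check would succeed. We therefore tie each check to a *clock*, which can stop only by passing a further check. That check has a shorter clock of its own, and so on.

The construction has two consequences for the static analysis of simple linear TGDs (Section 5). It is undecidable whether an ontology has a terminating rewriting for given data and query schemas, and whether it has a uniform interpolant made of TGDs. The existence of uniform interpolants is decidable for the description logic $\mathcal{EL}$ [14]. The related problem for compositions of schema mappings is undecidable for full dependencies with unrestricted bodies [15].

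Finally, we identify what the positive results rely on (Section 6). Call a set of guarded TGDs *visibly guarded* if any two frontier variables of an existential rule occur together in an atom over $\mathbf V$. For such sets the picture of [3] is restored: linear size suffices, and the problem is PTime-complete in data complexity. This class includes guarded TGDs without auxiliary predicates. For every query schema, it also includes the positive axioms of DL-Lite$_{\mathcal R}$ and of normalized $\mathcal{ELHI}$. Weakening "occur together" to "are at distance at most two" brings undecidability back.

## 2 Preliminaries

**Instances and Homomorphisms.** Terms are constants, nulls and variables. An *instance* is a set of atoms over constants and nulls, and a *database* is a finite non-empty instance without nulls. We write $\mathrm{dom}(I)$ for the terms of $I$, $I|_{\mathbf V}$ for its atoms over the schema $\mathbf V$, and $I[F]$ for its atoms whose terms all lie in $F$. A *homomorphism* maps terms to terms, preserves atoms and fixes constants. We write $I\to J$ if there is one from $I$ to $J$. An *endomorphism* of $I$ is a homomorphism from $I$ to $I$. If $R(t,t')\in I$, then $t'$ is an *$R$-successor* of $t$.

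**Tuple-Generating Dependencies.** A TGD is a constant-free sentence $\phi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)$, where the body $\phi$ and the head $\psi$ are conjunctions of atoms. Its *frontier* is $\bar x$, and it is *existential* if $\bar z$ is non-empty. Sets of TGDs are finite. A TGD is

- *guarded* if some body atom contains all body variables;
- *simple linear* if its body is one atom without repeated variables;
- an *inclusion dependency* if both its body and its head are single atoms without repeated variables.

**Certain Answers.** A model of $D$ and $\Sigma$ is *universal* if it has a homomorphism to every model of $D$ and $\Sigma$. One universal model is the *oblivious chase*, which applies each TGD once to each match of its body, using fresh nulls. The *certain answers* to a conjunctive query (CQ) are the tuples of constants that are answers in every model. They coincide with the null-free answers in any universal model [6].

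## 3 Finite Materializations

We assume that $D$ and $\mathbf V$ use only predicates of $\Sigma$, which can be arranged by adding tautologies to $\Sigma$.

**Definition 3.1.** A *$\mathbf V$-materialization* of $D$ w.r.t. $\Sigma$ is a finite instance $M$ over $\mathbf V$ such that, for every CQ over $\mathbf V$, the null-free answers on $M$ are exactly the certain answers w.r.t. $D$ and $\Sigma$.

**Lemma 3.2.** *Let $J$ be a universal model of $D$ and $\Sigma$, and let $U=J|_{\mathbf V}$. A finite instance $M$ over $\mathbf V$ is a $\mathbf V$-materialization iff $M\to U$ and $U\to M$. Hence one exists iff $U$ has an endomorphism $h$ with $h(U)$ finite, and the minimum size is the minimum of $|h(U)|$.*

*Proof.* Homomorphically equivalent instances have the same null-free answers. Conversely, let $M$ be a materialization. Any finite instance $I$ over $\mathbf V$ can be read as a CQ whose answer variables are its constants, so $I\to U$ iff $I\to M$. Thus $M\to U$, and every finite subset of $U$ maps to $M$. As $M$ is finite, compactness gives $U\to M$.

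For the last claim, the image of $U\to M\to U$ has at most $|M|$ atoms, and every finite $h(U)$ is itself a materialization. ∎

We study the following problem, where $\Sigma$ and $\mathbf V$ are fixed.

> PROBLEM: $\mathsf{Mat}(\Sigma,\mathbf V)$
>
> INPUT: A database $D$.
>
> QUESTION: Does $D$ have a $\mathbf V$-materialization w.r.t. $\Sigma$?

## 4 Inclusion Dependencies

**Theorem 4.1.** *There are a set $\Sigma^\star$ of inclusion dependencies and a schema $\mathbf V^\star$ of binary predicates such that:*

1. *$\mathsf{Mat}(\Sigma^\star,\mathbf V^\star)$ is r.e.-complete.*
2. *For every computable $f:\mathbb N\to\mathbb N$, there is a database $D$ that has a $\mathbf V^\star$-materialization w.r.t. $\Sigma^\star$, but none with at most $f(|D|)$ atoms.*

We first use simple linear TGDs with constants, and convert them into inclusion dependencies at the end.

**Queue Machines.** A queue machine $\mathcal M=(Q,\Gamma,\delta,q_0)$ has a partial transition function $\delta:Q\times\Gamma\to Q\times\Gamma\times\Gamma$. It starts in state $q_0$ with a word $w\in\Gamma^+$ in its queue. If it is in state $q$, the first letter is $a$, and $\delta(q,a)=(q',b,c)$, then it removes $a$, appends $bc$ and enters $q'$. It halts if $\delta(q,a)$ is undefined.

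Machines that append one or two letters per step are known as clockwise Turing machines, and they simulate ordinary Turing machines [16]. To append exactly two, pad with a new letter $\diamond$ and set $\delta(q,\diamond)=(q,\diamond,\diamond)$. We can thus fix $\mathcal M$ with an r.e.-complete halting set.

Fix an input $w$. A word $s\in\Gamma^*$ is *readable* if $\delta$ can be applied to its letters in turn, starting from $q_0$. In that case, $\mathit{out}(s)$ is $w$ followed by the $2|s|$ letters that these transitions append. Note that $|\mathit{out}(s)|>|s|$.

The empty word is *correct*. A readable word $sa$ is *correct* if $s$ is correct and $a$ is letter number $|s|+1$ of $\mathit{out}(s)$. By induction, a word of length $i$ is correct iff it lists the letters removed in the first $i$ steps of the run on $w$. So $\mathcal M$ halts on $w$ iff there are finitely many correct words.

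**Tracks.** The query schema consists of the binary predicates
$$\mathbf V^\star=\{E,L,C,S_1,S_2,N\}\cup\{N_a\mid a\in\Gamma\}.$$
The TGDs mention the constants $\top$, $\mathsf e$, $\mathsf o$ and the *labels* $\Lambda=\Gamma\uplus\{\ast,0,1\}$. The constant $\top$ absorbs everything that is not needed, much like the "well of positivity" of [8].

We use abbreviations for conjunctions of atoms. Variables that are not parameters of an abbreviation are fresh in each use. The first abbreviation is
$$\mathsf{trk}(t,\lambda;t_1,\dots,t_j):\quad L(t,\lambda),\ E(t,\mathsf e),\ E(t,t_1),\dots,E(t,t_j).$$
We call $t$ a *track node* with label $\lambda$. A *path of length $n$* is a sequence of $n$ track nodes in which each node is an $E$-successor of the previous one. Its sequence of labels is a *trace* of its first node. The constant $\mathsf e$ is not a track node. We need three kinds of tracks.

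- **Counters.** The database will contain $\mathsf{trk}(\mathsf o,0;\mathsf o)$, and $\mathsf o$ is the only counter of value $0$. If $k$ is a counter of value $n$, then $\mathsf{trk}(k^+,1;k)$ makes $k^+$ a counter of value $n+1$.

- **Scanners.** A node $p_0$ with $\mathsf{trk}(p_0,\ast;\,)$ is a scanner of the empty word. Let $p$ be a scanner of $v$, and $m$ a counter of value $|v|$. Then
$$\mathsf{app}_b(p,m;p^+,m^+):\quad \mathsf{trk}(t,b;m),\ \mathsf{trk}(p^+,\ast;p,t),\ \mathsf{trk}(m^+,1;m)$$
makes $p^+$ a scanner of $vb$, and $m^+$ a counter of value $|vb|$.

- **Probes.** Let $k$ be a counter of value $i$, and write $\bar t=(t_b)_{b\in\Gamma\setminus\{a\}}$. Then
$$\mathsf{probe}_a(\alpha;k):\quad \mathsf{trk}(\alpha,\ast;\alpha',\bar t),\ \mathsf{trk}(\alpha',\ast;\alpha,\bar t),\ \textstyle\bigwedge_{b\ne a}\mathsf{trk}(t_b,b;k)$$
makes $\alpha$ a probe for $(a,i)$.

**Lemma 4.2.**

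1. *Counters of equal value have common traces of every length. Counters of values $i<n$ have no common trace of length $i+1$.*
2. *Let $v=v_1\cdots v_n$ and $i<n$. A probe for $(a,i)$ and a scanner of $v$ have the common trace $\ast^{n+1}$. They have a common trace of length $n+2$ iff $v_{i+1}\neq a$.*

*Proof.* The traces of a counter of value $n$ are the prefixes of $1^n0^\omega$. Those of the probe are the prefixes of the words $\ast^{r}\,b\,1^i\,0^\omega$ with $r\ge1$ and $b\in\Gamma\setminus\{a\}$. The scanner has the trace $\ast^{n+1}$, and its traces of length $n+2$ are the words $\ast^{n-j+1}\,v_j\,1^{j-1}\,0$ with $1\le j\le n$. ∎

**Switches.** The central gadget uses three further abbreviations:
$$\begin{aligned}
\mathsf{rung}(x,y,z,\ell):&\quad L(x,\ell),\ L(y,\ell),\ L(z,\ell),\ E(y,\mathsf e),\ E(z,\mathsf e),\ \textstyle\bigwedge_{\lambda\in\Lambda}L(x,\lambda)\\
\mathsf{step}(x,y,z;x',y',z'):&\quad N(x,x'),\ E(y,y'),\ E(z,z')\\
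\mathsf{twin}(\hat u):&\quad L(\hat u,\top),\ N(\hat u,\top),\ \textstyle\bigwedge_{\lambda\in\Lambda}L(\hat u,\lambda),\ \bigwedge_{a\in\Gamma}N_a(\hat u,\top).
\end{aligned}$$
With an auxiliary predicate $\mathrm{Tick}$, let $\mathsf{sw}(u,\hat u;\alpha,\beta,g)$ be the conjunction
$$\begin{aligned}
&C(u,x_0),\ S_1(u,y_0),\ S_2(u,z_0),\\
&C(\hat u,x_0),\ S_1(\hat u,\alpha),\ S_2(\hat u,\beta),\ \mathsf{twin}(\hat u),\\
&\textstyle\bigwedge_{i=0}^{2}\mathsf{rung}(x_i,y_i,z_i,\ell_i),\quad \bigwedge_{i=0}^{1}\mathsf{step}(x_i,y_i,z_i;x_{i+1},y_{i+1},z_{i+1}),\\
&N(x_1,\hat x_2),\ \mathsf{twin}(\hat x_2),\ S_1(x_2,\mathsf o),\ S_1(\hat x_2,g),\\
&\mathrm{Tick}(x_2,y_2,z_2,\mathsf o,g).
\end{aligned}$$
In every use, $\alpha$ and $\beta$ will be track nodes and $g$ will be a counter. We call $u$ a *switch* with *twin* $\hat u$ and *test* $(\alpha,\beta)$. Its *rank* is the value of $g$. A switch of rank $n$ is *open* if $\alpha$ and $\beta$ have a common trace of length $n+2$. The node $x_2$ has the twin $\hat x_2$, but is not a switch.

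**The TGDs and the Database.** Head variables that do not occur in the body are existentially quantified. The first TGD is
$$\begin{aligned}
\mathrm{Tick}(x,y,z,k,g)\to\ &\mathsf{step}(x,y,z;x^+,y^+,z^+),\ N(x,\hat x^+),\ \mathsf{rung}(x^+,y^+,z^+,\ell^+),\\
&\mathsf{trk}(k^+,1;k),\ \mathsf{sw}(x^+,\hat x^+;k^+,g,k),\ \mathrm{Tick}(x^+,y^+,z^+,k^+,g).
\end{aligned}$$
For each transition $\delta(q,a)=(q',b,c)$, we have the TGD
$$\begin{aligned}
\mathrm{Node}_q(u,k,p,m)\to\ &N_a(u,u^+),\ N_a(u,\hat u^+),\ \mathsf{probe}_a(\alpha;k),\ \mathsf{sw}(u^+,\hat u^+;\alpha,p,m),\\
&\mathsf{trk}(k^+,1;k),\ \mathsf{app}_b(p,m;p',m'),\ \mathsf{app}_c(p',m';p^+,m^+),\\
&\mathrm{Node}_{q'}(u^+,k^+,p^+,m^+).
\end{aligned}$$
In addition, every head contains $R(\top,v)$ for each $R\in\mathbf V^\star$ and each of its existential variables $v$. These TGDs do not depend on $w$.

The database $D_w$ uses constants in place of all variables. With $m_0=\mathsf o$, it consists of

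- $\mathsf{trk}(\mathsf o,0;\mathsf o)$, $E(\mathsf e,\mathsf e)$, $E(\mathsf e,\top)$ and $L(\mathsf e,\top)$;
- $\mathsf{trk}(p_0,\ast;\,)$, and $\mathsf{app}_{w_i}(p_{i-1},m_{i-1};p_i,m_i)$ for $1\le i\le|w|$;
- $\mathrm{Node}_{q_0}(u_\varepsilon,\mathsf o,p_{|w|},m_{|w|})$;
- $R(\top,c)$ for each $R\in\mathbf V^\star$ and each $c$ that is a label or a constant listed above.

**The Shape of the Chase.** Let $U_w$ be the restriction to $\mathbf V^\star$ of the oblivious chase of $D_w$.

For each readable word $s$, the chase contains one atom $\mathrm{Node}_q(u_s,k,p,m)$. In it, $k$ has value $|s|$, $p$ is a scanner of $\mathit{out}(s)$, and $m$ has value $|\mathit{out}(s)|$. Each $u_{sa}$ is thus a switch of rank $|\mathit{out}(s)|$, and Lemma 4.2(2) gives:

$(\dagger)$ If $s$ is correct and $sa$ is readable, then $u_{sa}$ is open iff $sa$ is not correct.

Every switch $u$ owns infinite sequences $(x_i)$, $(y_i)$, $(z_i)$ and $(\ell_i)$, which start in $\mathsf{sw}$ and are continued by the first TGD. We call $(x_i)$ the *clock* of $u$. They satisfy:

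$(\ddagger)$ If $u$ has rank $n$ and $i\ge3$, then $x_i$ is a switch of rank $i-3$, whose test consists of counters of values $i-2$ and $n$.

The following facts about $U_w$ can be read off the TGDs and $D_w$.

- **(F1)** Every term is an $R$-successor of $\top$, for every $R\in\mathbf V^\star$.
- **(F2)** The only $L$-successor of a track node is its label, and its $E$-successors are $\mathsf e$ and track nodes. The only $L$-successor of $\mathsf e$ is $\top$.
- **(F3)** For a switch $u$, the only $C$-, $S_1$- and $S_2$-successors of $\hat u$ are $x_0$, $\alpha$ and $\beta$, respectively.
- **(F4)** The only $N$-successor of $x_0$ is $x_1$. For $i\ge2$, the $N$-successors of $x_{i-1}$ are $x_i$ and $\hat x_i$. For readable $sa$, the $N_a$-successors of $u_s$ are $u_{sa}$ and $\hat u_{sa}$.
- **(F5)** No $x_i$ has $\top$ as an $L$-successor.

Sending $u$ to $\hat u$ forces the chains $(y_i)$ and $(z_i)$ onto paths from $\alpha$ and $\beta$ with equal labels. The chains can leave through $\mathsf e$ only when the clock moves to a twin. The next lemma shows that this cannot happen too early.

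**Lemma 4.3.** *If $h$ is an endomorphism of $U_w$ and $u$ is a switch with $h(u)=\hat u$, then $u$ is open.*

*Proof.* We use induction on the rank $n$ of $u$. We first show, for $i=0,\dots,n+1$ in turn, that $h(x_i)=x_i$. For $i=0$ and $i=1$ this follows from (F3) and (F4). For $2\le i\le n+1$, (F4) gives $h(x_i)\in\{x_i,\hat x_i\}$. Suppose that $h(x_i)=\hat x_i$.

- If $i=2$, then $S_1(\hat x_2,\mathsf o)\in U_w$. The only $S_1$-successor of $\hat x_2$ is $g$, so $g=\mathsf o$ and $n=0$. This contradicts $i\le n+1$.
- If $i\ge3$, then $x_i$ has rank $i-3<n$ by $(\ddagger)$, so it is open by the induction hypothesis. Hence counters of values $i-2$ and $n$ have a common trace of length $i-1$. Since $i-2<n$, this contradicts Lemma 4.2(1).

We next show that $h(y_0),\dots,h(y_{n+1})$ is a path from $\alpha$. By (F3), $h(y_0)=\alpha$. Let $1\le i\le n+1$, and suppose that $h(y_{i-1})$ is a track node. By (F2), $h(y_i)$ is a track node or $\mathsf e$. In the latter case $h(\ell_i)=\top$ by (F2), so $L(x_i,\ell_i)$ is mapped to $L(x_i,\top)$. This contradicts (F5).

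In the same way, $h(z_0),\dots,h(z_{n+1})$ is a path from $\beta$. By (F2), both paths have the trace $h(\ell_0)\cdots h(\ell_{n+1})$. ∎

Conversely, open switches suffice to cut the chase down to a finite instance. Let $W$ be a finite, non-empty, prefix-closed set of readable words. Its *border* consists of the switches $u_{sa}$ with $s\in W$ and $sa$ readable but not in $W$. The proof of the next lemma is in Appendix A.

**Lemma 4.4.** *If every switch in the border of $W$ is open, then $U_w$ has an endomorphism with finite image.*

It remains to remove constants and conjunctive heads, which is done in Appendix B.

**Lemma 4.5.** *There are a set $\Sigma^\star$ of inclusion dependencies, with no predicate of $\mathbf V^\star$ in a body, and databases $D^\star_w$ computable from $w$, such that the oblivious chase of $D^\star_w$ w.r.t. $\Sigma^\star$, restricted to $\mathbf V^\star$, is $U_w$ up to renaming of nulls.*

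*Proof of Theorem 4.1.* Every endomorphism $h$ of $U_w$ fixes $u_s$ for all correct $s$. Indeed, $u_\varepsilon$ is a constant. If $h(u_s)=u_s$ and $sa$ is correct, then $h(u_{sa})\in\{u_{sa},\hat u_{sa}\}$ by (F4), and the twin is excluded by $(\dagger)$ and Lemma 4.3. So $h(U_w)$ contains $N_a(u_s,u_{sa})$ for every correct $sa$, and $|h(U_w)|$ is at least the number of steps of $\mathcal M$ on $w$.

If $\mathcal M$ does not halt on $w$, then $D_w^\star$ has no materialization by Lemma 3.2. If it halts, let $W$ be the set of correct words. Every switch in its border is open by $(\dagger)$, so Lemma 4.4 yields a materialization. This proves r.e.-hardness. Membership holds for all guarded TGDs (Lemma 6.2).

For item (2), a computable bound $f$ would bound the length of a halting run on $w$ by $f(|D_w^\star|)$. The halting problem of $\mathcal M$ would then be decidable. ∎

## 5 Terminating Rewritings and Uniform Interpolants

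When the chase of an ontology does not terminate, one may try to replace the ontology by a better one. One may also try to eliminate its auxiliary predicates, so that Hernich's test applies. We show that neither possibility can be recognized.

A set $\Sigma'$ of TGDs is a *terminating rewriting* of $\Sigma$ for a data schema $\mathbf S$ and a query schema $\mathbf V$ if, for every database over $\mathbf S$:

- there is a finite universal model w.r.t. $\Sigma'$, and
- $\Sigma$ and $\Sigma'$ give the same certain answers to all CQs over $\mathbf V$.

The set $\Sigma'$ may use new predicates and need not be guarded.

A *uniform interpolant* of $\Sigma$ for a schema $\mathbf T$ is a finite set of TGDs over $\mathbf T$ that implies the same TGDs over $\mathbf T$ as $\Sigma$.

Let $\bar c$ list the constants of $D^\star_w$ without repetition, and let $\mathrm{Start}$ be a new predicate. Define
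$$\Sigma_w=\Sigma^\star\cup\{\mathrm{Start}(\bar x)\to D_w^\star(\bar x)\},$$
where $D_w^\star(\bar x)$ is $D_w^\star$ with distinct variables $\bar x$ in place of $\bar c$. This is a set of simple linear TGDs.

**Theorem 5.1.**

1. *If $\mathcal M$ halts on $w$, then a single non-recursive simple linear TGD is both a terminating rewriting of $\Sigma_w$ for $\{\mathrm{Start}\}$ and $\mathbf V^\star$, and a uniform interpolant of $\Sigma_w$ for $\mathbf V^\star\cup\{\mathrm{Start}\}$.*
2. *Otherwise, $\Sigma_w$ has no such rewriting and no such interpolant.*

*Hence both existence problems are undecidable for simple linear TGDs, with the schemas given as part of the input.*

The proof is in Appendix C. Because of the gap between the two cases, the first problem remains undecidable if the rewriting must be non-recursive, or weakly acyclic, or terminating for any of the usual versions of the chase.

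## 6 Visibly Guarded TGDs

In Section 4, the atoms that hold a frontier together are auxiliary. A homomorphism may therefore send the terms of one frontier far apart. We now show that excluding this restores the results of [3].

**Definition 6.1.** A set of guarded TGDs is *visibly guarded* for $\mathbf V$ if, in each of its existential TGDs, any two distinct frontier variables occur together in a body or head atom over $\mathbf V$.

This holds if $\mathbf V$ contains all predicates. It also holds, for every $\mathbf V$, if each existential TGD has at most one frontier variable.

**The Tree of Bags.** Let $\Sigma$ be any set of guarded TGDs. For a finite instance $I$, let $\mathrm{cl}(I)$ be the set of atoms over $\mathrm{dom}(I)$ entailed by $I$ and $\Sigma$, with nulls read as constants. We use two standard facts [4]. First, $\mathrm{cl}(I)$ is computable, in polynomial time when $\Sigma$ is fixed. Second, the terms of each of its atoms occur together in an atom of $I$.

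We build a tree whose nodes $v$ carry finite instances $B_v$, called *bags*. The bag of the root is $\mathrm{cl}(D)$. A node $v$ has a child $v'$ for each existential TGD $\sigma$ and each homomorphism $g$ from its body to $B_v$. The *interface* $\bar a_{v'}$ lists the images of the frontier variables, in a fixed order of these variables and with repetitions removed. The bag of $v'$ is
$$B_{v'}=\mathrm{cl}\big(B_v[\bar a_{v'}]\cup g'(\mathrm{head}(\sigma))\big),$$
where $g'$ extends $g$ by fresh nulls. Let $J$ be the union of all bags, and let $U=J|_{\mathbf V}$. The sets $\mathrm{dom}(B_v)$ form a tree decomposition of $J$.

The bags $B_v$ and $B_{v'}$ contain the same atoms over $\bar a_{v'}$, because any such atom of $B_{v'}$ is already entailed by $B_v$ and $\Sigma$. It follows that $J[\mathrm{dom}(B_v)]=B_v$. By guardedness, every match of a body therefore lies within one bag. Its head is satisfied in that bag or in a child, so $J$ is a model. A homomorphism from $J$ to any other model can be built from the root downwards, so $J$ is universal.

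**Linearization.** We use a variant of the linearization of [10, 3]. The *state* of a non-root node $v$ is the isomorphism type of $(B_v,\bar a_v)$, where constants may be renamed. The states come from a finite set computable from $\Sigma$. Nodes of the same state have isomorphic subtrees.

For each state $q$, take a new predicate $R_q$, which may be nullary. For a node $v$, let $\varphi_v$ consist of $B_v|_{\mathbf V}$ and the atoms $R_{q'}(\bar a_{v'})$ for all children $v'$, where $q'$ is the state of $v'$. Let $D'$ be this set for the root. For a non-root node of state $q$, replacing terms by variables gives a rule
$$R_q(\bar x)\to\exists\bar z\,\varphi_q(\bar x,\bar z),$$
where $\bar x$ stands for the interface. This rule depends only on $q$. Let $\Theta$ be the set of these rules.

**Lemma 6.2.** *For a finite instance $M$ over $\mathbf V$, we have $U\to M$ iff $M\cup X$ is a model of $D'$ and $\Theta$ for some set $X$ of $R_q$-atoms over $\mathrm{dom}(M)\cup\mathrm{dom}(D)$. This is decidable, in polynomial time for fixed $\Sigma$. In particular, $\mathsf{Mat}(\Sigma,\mathbf V)$ is r.e.*

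*Proof.* Given $h:U\to M$, extend it to $\mathrm{dom}(J)$ by fixing constants and sending the remaining nulls to a constant of $D$. Let $X$ contain $R_q(h(\bar a_v))$ for each non-root node $v$, where $q$ is its state. Then $M\cup X$ is a model.

Conversely, given $X$, we build $h$ from the root downwards, maintaining $R_q(h(\bar a_v))\in X$ for nodes $v$ of state $q$. The rule for $q$ extends $h$ to $\varphi_v$.

To decide the condition, start with all $R_q$-atoms over $\mathrm{dom}(M)\cup\mathrm{dom}(D)$. Repeatedly delete those that violate their rule, and check that all of $D'$ is present at the end. For the last claim, enumerate the finite subsets $M$ of $U$ and use Lemma 3.2. ∎

**Characterizing Materializability.** Let $U_{\le d}$ consist of the $\mathbf V$-atoms in the bags of depth at most $d$. The next lemma provides a depth bound that does not depend on the database. It is proved by a pumping argument in Appendix D.

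**Lemma 6.3.** *There is a computable function $d$ such that the following holds whenever $\Sigma$ is visibly guarded for $\mathbf V$. If $U$ has an endomorphism with finite image, then $U\to U_{\le d(\Sigma)}$.*

**Theorem 6.4.** *There is a computable function $f$ such that, for every database $D$ and every $\Sigma$ that is visibly guarded for $\mathbf V$, the following are equivalent:*

1. *$D$ has a $\mathbf V$-materialization w.r.t. $\Sigma$.*
2. *It has one with at most $|D|\cdot f(\Sigma)$ atoms.*
3. *$U\to U_{\le d(\Sigma)}$.*

*Proof.* $(2)\Rightarrow(1)$ is trivial, and $(1)\Rightarrow(3)$ follows from Lemmas 3.2 and 6.3.

If (3) holds, then $U_{\le d(\Sigma)}$ is a materialization. The root bag has at most $c\cdot|D|$ atoms, with $c$ computable from $\Sigma$. The root has at most $c\cdot|D|\cdot|\Sigma|$ children, since a match of a body is determined by the image of its guard. At all other nodes, the size of the bag and the number of children are bounded computably in $\Sigma$. This gives (2). ∎

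**Complexity.** Item (3) yields a decision procedure.

**Theorem 6.5.** *For visibly guarded TGDs, the existence of a $\mathbf V$-materialization is decidable, and it is PTime-complete in data complexity.*

*Proof.* For the upper bounds, construct $U_{\le d(\Sigma)}$ and apply Lemma 6.2. For hardness, let $\mathbf V=\{E\}$ and take the TGDs
$$T(x,y,z),A(x),A(y)\to A(z),\qquad A(x),G(x)\to B(x),\qquad B(x)\to\exists y\,E(x,y),B(y).$$
A database over $\{T,A,G\}$ describes a path system with axioms $A$ and goals $G$. If no goal is accessible, the $E$-part of the chase is empty. Otherwise it is a non-empty disjoint union of infinite directed paths, which has no endomorphism with finite image. Accessibility in path systems is PTime-complete [5], and so is its complement. ∎

Definition 6.1 cannot be relaxed to require only distance at most two in the graph that joins variables sharing a $\mathbf V$-atom. Take the simple linear TGDs obtained after the second step of Appendix B. Add $E(v_\top,v)$ to each head for every body variable $v$, where $v_\top$ is the variable that stands for $\top$. By (F1), $U_w$ does not change, and any two frontier variables now have the common neighbour $v_\top$.

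## 7 Conclusions

Chase termination and the possibility of materialization behave very differently once an ontology has auxiliary predicates. For the fixed inclusion dependencies of Theorem 4.1, termination of the semi-oblivious chase can be tested in $\mathrm{AC}_0$ [3]. Yet no algorithm recognizes the databases whose certain answers over the query schema can be stored in a finite instance. For visibly guarded TGDs, both decidability and linear size are recovered.

We have not optimized the function $f$ of Theorem 6.4, and the combined complexity for visibly guarded TGDs remains open. So does the least arity of auxiliary predicates that causes undecidability. Finally, Theorem 5.1 relies on a restricted data schema. We do not know whether the existence of a terminating rewriting is decidable when databases may use all predicates.

## A Proof of Lemma 4.4

**The Finite Part.** Let $A$ and $B$ be the least sets of terms such that:

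- $A$ contains $u_s$ for all $s\in W$, and $B$ contains the border of $W$;
- for each switch of rank $n$ in $A\cup B$, its clock nodes $x_0,\dots,x_{n+1}$ are in $A$, and $x_{n+2}$ is in $B$.

These sets are disjoint. They are finite, because by $(\ddagger)$ the switches among $x_0,\dots,x_{n+2}$ have rank below $n$. Every node of $B$ has a twin. Every switch in $B$ is open: for the border this is the hypothesis, and the test of a switch $x_{n+2}$ consists of two counters of value $n$.

Let $F$ consist of

- the constants of $D_w$, the nodes of $A$, and all twins of nodes of $A\cup B$;
- the terms $y_i,z_i,\ell_i$ with $i\le n+1$, for each switch of rank $n$ in $A$;
- the track nodes on paths from $\alpha$, $\beta$ or $g$, for each switch in $A\cup B$.

The successors of a track node are created no later than the node itself, so $F$ is finite. Note that $F$ depends only on $w$ and $W$.

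**The Mapping.** For each switch of rank $n$ in $B$, choose paths $\alpha_0,\dots,\alpha_{n+1}$ from $\alpha$ and $\beta_0,\dots,\beta_{n+1}$ from $\beta$ with a common trace $\lambda_0\cdots\lambda_{n+1}$. Define $h:\mathrm{dom}(U_w)\to F$ as follows.

1. $h$ is the identity on $F$.
2. Each node of $B$ is sent to its twin.
3. For each switch of rank $n$ in $B$ and each $i\le n+1$, let $h(y_i)=\alpha_i$, $h(z_i)=\beta_i$ and $h(\ell_i)=\lambda_i$.
4. For each switch of rank $n$ in $A\cup B$, let $h(y_{n+2})=h(z_{n+2})=\mathsf e$.
5. Every other term is sent to $\top$.

**Verification.** Consider an atom $R(t,t')$ of $U_w$. If $h(t)=\top$, the atom is preserved by (F1). Labels and the terms $\ell_i$ have no successors. The following cases remain.

*Case 1: $t$ is $\mathsf e$, a track node in $F$, or a twin in $F$.* All successors of $t$ are in $F$, so the atom is fixed.

*Case 2: $t$ is $y_i$ or $z_i$ of a switch of rank $n$ in $A\cup B$, with $i\le n+2$.* By symmetry, let $t=y_i$. Its atoms are $E(y_i,\mathsf e)$, $E(y_i,y_{i+1})$ and $L(y_i,\ell_i)$.

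- For $i=n+2$, they are mapped to $E(\mathsf e,\mathsf e)$, $E(\mathsf e,\top)$ and $L(\mathsf e,\top)$, which are in $D_w$.
- For $i\le n+1$, the term $h(y_i)$ is $y_i$ or a track node, and so has the $E$-successor $\mathsf e$. This covers $E(y_i,\mathsf e)$ and $E(y_{n+1},y_{n+2})$. The other atoms are fixed if the switch is in $A$. If it is in $B$, they are mapped to $E(\alpha_i,\alpha_{i+1})$ and $L(\alpha_i,\lambda_i)$.

*Case 3: $t\in A$.* Each $N$- or $N_a$-successor of $t$ is fixed, or is sent to its twin, which is a successor of the same kind by (F4). All $C$-, $S_1$- and $S_2$-successors of $t$ are in $F$. If $t$ has $L$-successors, it is a clock node $x_i$. Then $\ell_i$ is fixed or is sent to a label, and every label is an $L$-successor of $x_i$.

*Case 4: $t\in B$.* Its $N$- and $N_a$-successors are sent to $\top$, and its $L$-successors are labels or are sent to $\top$. The resulting atoms belong to $\mathsf{twin}(\hat t)$. If $t$ is a switch, its remaining atoms are mapped to $C(\hat t,x_0)$, $S_1(\hat t,\alpha)$ and $S_2(\hat t,\beta)$. Otherwise $t$ is the node $x_2$ of a switch of rank $0$. Then $g=\mathsf o$, and $S_1(x_2,\mathsf o)$ is mapped to $S_1(\hat x_2,g)$.

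Thus $h$ is a homomorphism from $U_w$ to $U_w[F]$. ∎

## B Proof of Lemma 4.5

In the TGDs of Section 4, every $\mathbf V^\star$-atom has two distinct arguments, at least one of which is an existential variable. No auxiliary atom repeats a variable, and the only constant in such atoms is $\mathsf o$. We apply three steps, none of which changes the $\mathbf V^\star$-part of the oblivious chase.

1. For each auxiliary predicate $P$ and each set $I$ of its positions, introduce a predicate $P^I$ over the remaining positions. It stands for $P$ with $\mathsf o$ at the positions in $I$. Instantiate each TGD in all ways of replacing some of its body variables by $\mathsf o$. Then rewrite each auxiliary atom, in the TGDs and in $D_w$, with the predicate $P^I$ that absorbs all its occurrences of $\mathsf o$. The auxiliary atoms of the TGDs now contain no constants.

2. Give every auxiliary predicate one further position for each constant in $\Lambda\cup\{\top,\mathsf e,\mathsf o\}$. In the database, fill these positions with the constants, which gives $D^\star_w$. In the TGDs, fill them with distinct new variables, and replace the constants by these variables. The TGDs are now constant-free and simple linear, and none of their atoms repeats a variable.

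3. Replace each TGD $\sigma=\phi\to\exists\bar z\,\psi$ by $\phi\to\exists\bar z\,P_\sigma(\bar v)$ and the TGDs $P_\sigma(\bar v)\to\gamma$ for all atoms $\gamma$ of $\psi$. Here $P_\sigma$ is new, and $\bar v$ lists the variables of $\sigma$ without repetition.

The result $\Sigma^\star$ is a set of inclusion dependencies whose bodies are all auxiliary. ∎

## C Proof of Theorem 5.1

Let $\mathbf T=\mathbf V^\star\cup\{\mathrm{Start}\}$ and $D_0=\{\mathrm{Start}(\bar c)\}$.

**Item (1).** Let $h$ be an endomorphism of $U_w$ with finite image $M$. Let $\tau$ be the TGD $\mathrm{Start}(\bar x)\to\exists\bar y\,M(\bar x,\bar y)$, where $\bar x$ replaces $\bar c$ and $\bar y$ replaces the nulls.

Consider a database $I$ over $\mathbf T$. The bodies of $\Sigma_w$ are single atoms that repeat no variable and use no predicate of $\mathbf V^\star$. Hence the $\mathbf T$-part of the oblivious chase of $I$ w.r.t. $\Sigma_w$ consists of $I$ and one copy of $U_w$ for each $\mathrm{Start}(\bar t)\in I$. This copy has fresh nulls, and has $\bar t$ in place of $\bar c$.

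The chase w.r.t. $\tau$ has the same form, with $M$ in place of $U_w$. Since $M\subseteq U_w$ and $h$ fixes $\bar c$, the two instances are homomorphically equivalent. So $\Sigma_w$ and $\tau$ give the same certain answers to all CQs over $\mathbf T$. Taking for $I$ the body of a TGD over $\mathbf T$, with its variables read as constants, shows that they also imply the same TGDs over $\mathbf T$.

**Item (2).** Assume that $\mathcal M$ does not halt on $w$. Then $U_w$ has no endomorphism with finite image, so $D_0$ has no $\mathbf V^\star$-materialization w.r.t. $\Sigma_w$. A terminating rewriting would provide one, namely the $\mathbf V^\star$-part of a finite universal model.

Suppose now that $\Sigma'$ is a uniform interpolant whose TGDs have at most $r$ variables each. The instance $U_w\cup D_0$ is the $\mathbf T$-part of a model of $\Sigma_w$, so it satisfies $\Sigma'$.

Let $W$ be the set of correct words of length at most $r$, and let $F$ be the finite set defined from $W$ in Appendix A. By $(\dagger)$, exactly one switch $u$ in the border of $W$ is not open. Its rank is $n=|w|+2r>r$.

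We claim that, for every set $X$ of at most $r$ terms of $U_w$, there is a homomorphism from $U_w[X]$ to $U_w[F]$ that fixes $X\cap F$. Choose $j\le n$ such that the terms $y_j$ and $z_j$ of $u$ are not in $X$. By Lemma 4.2(2), the two nodes of the test of $u$ have paths $\alpha_0,\dots,\alpha_j$ and $\beta_0,\dots,\beta_j$ with trace $\ast^{j+1}$. Continue both sequences by $\alpha_i=\beta_i=\mathsf o$ for $j<i\le n+1$.

The two sequences carry the same labels, and they are paths except for the step from $j$ to $j+1$. Define $h$ as in Appendix A, using these sequences for $u$. The verification given there applies to every atom other than $E(y_j,y_{j+1})$ and $E(z_j,z_{j+1})$. Neither of these belongs to $U_w[X]$, which proves the claim.

It follows that $U_w[F]\cup D_0$ satisfies $\Sigma'$. Indeed, a match of a body in this instance extends to a match of the head in $U_w\cup D_0$, and the claim moves the extension into $F$.

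Every non-empty finite subset of $U_w$ gives a TGD with body $\mathrm{Start}(\bar x)$ that is implied by $\Sigma_w$, and hence by $\Sigma'$. So every finite subset of $U_w$ maps to $U_w[F]$. By compactness $U_w\to U_w[F]$, a contradiction. ∎

## D Proof of Lemma 6.3

**Certificates.** A *prefix* is a finite set $P$ of nodes that contains the root and is closed under parents. Let $U_P$ be the set of $\mathbf V$-atoms in its bags. A *certificate* is a pair $(P,X)$, where $P$ is a prefix and $X$ is a set of $R_q$-atoms, such that

- the terms of each atom of $X$ occur in a single bag of $P$, and
- $U_P\cup X$ is a model of $D'$ and $\Theta$.

By Lemma 6.2 (whose proof of this direction applies to any such $X$), a certificate yields $U\to U_P$.

We first show that a certificate exists. Let $h$ be an endomorphism of $U$ with finite image, and choose a prefix $P$ with $h(U)\subseteq U_P$. Define $X$ from $h$ as in the proof of Lemma 6.2. By visible guardedness, any two distinct terms of an interface $\bar a_v$ occur together in an atom of $U$. Hence any two distinct terms of $h(\bar a_v)$ occur together in an atom of $U_P$. In a tree decomposition every clique lies in one bag, so $(P,X)$ is a certificate. This is the only use of visible guardedness.

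**Colours.** Fix a certificate $(P,X)$ with $|P|$ minimal, and let $K=U_P\cup X$. For a non-root node $v\in P$, let $K_v^{\mathrm{in}}$ be the restriction of $K$ to the terms in the bags of $P$ at or below $v$. Let $K_v^{\mathrm{out}}$ be its restriction to the terms in the other bags of $P$. These two sets of terms intersect exactly in $\bar a_v$. Since each atom of $K$ has its terms in one bag, $K=K_v^{\mathrm{in}}\cup K_v^{\mathrm{out}}$.

A *pattern* is a pair $(\psi,\pi)$, where $\psi$ is a subset of some $\varphi_q$ and $\pi$ is a partial map from the variables of $\psi$ to interface positions. A pair $(I,\bar a)$ *realizes* it if some homomorphism from $\psi$ to $I$ sends $x$ to $a_{\pi(x)}$ whenever $\pi(x)$ is defined.

The *colour* of $v$ consists of its state, the set of patterns realized by $(K^{\mathrm{in}}_v,\bar a_v)$, and the set of patterns realized by $(K^{\mathrm{out}}_v,\bar a_v)$. Let $d(\Sigma)$ be the number of possible colours, maximized over the finitely many choices of $\mathbf V$. It is computable and does not depend on $D$.

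**Pumping.** Suppose that $P$ has a node of depth greater than $d(\Sigma)$. Then some non-root node $v\in P$ has a proper descendant $v'\in P$ of the same colour. Let $\iota$ be an isomorphism from the full subtree at $v'$ to the full subtree at $v$, acting on nodes and terms, with $\iota(\bar a_{v'})=\bar a_v$.

Obtain $P'$ from $P$ by replacing its part at or below $v$ with the $\iota$-image of its part at or below $v'$. Then $P'$ is a prefix and $|P'|<|P|$. Let
$$K'=K_v^{\mathrm{out}}\cup\iota(K_{v'}^{\mathrm{in}}).$$
Adjacent bags agree on their interface, so the $\mathbf V$-part of $K'$ is $U_{P'}$. Each other atom of $K'$ has its terms in one bag of $P'$. Moreover, $D'\subseteq K_v^{\mathrm{out}}$.

It remains to check that $K'$ satisfies $\Theta$. Let $R_q(\bar b)\in K_v^{\mathrm{out}}$, and let $g$ map $\varphi_q$ to $K$ with $g(\bar x)=\bar b$. Let $\psi$ consist of the atoms of $\varphi_q$ whose images are not in $K_v^{\mathrm{out}}$. Let $\pi$ record which variables of $\psi$ are sent by $g$ to which positions of $\bar a_v$.

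The pattern $(\psi,\pi)$ is realized by $(K_v^{\mathrm{in}},\bar a_v)$, and hence by $(K_{v'}^{\mathrm{in}},\bar a_{v'})$. Composing with $\iota$ gives a homomorphism $g'$ from $\psi$ to $K'$ that agrees with $g$ on the domain of $\pi$. Any variable of $\psi$ that also occurs in $\bar x$ or in $\varphi_q\setminus\psi$ is sent by $g$ into $\bar a_v$, and so lies in that domain. Therefore $g'$ on the variables of $\psi$, together with $g$ on all others, satisfies the rule for $R_q(\bar b)$ in $K'$.

For atoms of $\iota(K_{v'}^{\mathrm{in}})$ the argument is symmetric. It uses that $(K_{v'}^{\mathrm{out}},\bar a_{v'})$ and $(K_v^{\mathrm{out}},\bar a_v)$ realize the same patterns.

Thus $P'$ carries a certificate, which contradicts the minimality of $P$. Hence $P$ has depth at most $d(\Sigma)$, and $U\to U_P\subseteq U_{\le d(\Sigma)}$. ∎
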